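# Deterministic Networks With Many Sources and One Destination: A Trichotomy for Finite Cancellative Interference Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cut-set bound gives the capacity region of linear finite-field deterministic networks with many sources and one destination. We determine how far this theorem extends beyond linearity. An *interference law* is a set of operations on a finite alphabet, one of which is binary and cancellative. Received symbols are expressions of arbitrary length in these operations, the transmitted symbols and constants. Every such law is of one of three kinds. For affine laws, and only for them, the cut-set bound is always tight. For the other laws of finite degree $k$, it is tight within a factor $2^k-1$ in networks of any size, and for some of them the factor approaches $2^{k-1}$ or more. For all remaining laws, the worst-case factor in single-hop networks with $N$ sources is exactly $N$. For finite groups, the three cases are the abelian, the nilpotent non-abelian and the non-nilpotent groups.

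## I. Introduction

In the sensor reachback problem [3], many nodes deliver their measurements to one collector and relay for each other. On a wireless medium, each transmission reaches several receivers and each receiver hears a superposition of transmissions. Deterministic models keep these two features and discard the noise.

Avestimehr, Diggavi and Tse [2] showed that the cut-set bound is achievable from one source when the superposition is linear over a finite field. Butt, Caire and Müller [1] extended this to many sources and one destination. Both results use the fact that independent uniform inputs maximize every cut.

Without linearity, the general achievable region [2], [4] is the cut-set expression with independent inputs, whereas the outer bound allows dependent inputs. The two agree when there is no interference [5]. With interference they need not agree, and Noorzad, Effros, Langberg and Ho [6] constructed deterministic multiple-access channels in which cooperation is very valuable. These results do not say which rules of superposition admit a max-flow min-cut theorem, exact or approximate.

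We answer this question for finite cancellative laws, allowing each receiver to observe arbitrary expressions in the operations of the law. Cancellative means that either of two superposed signals can be recovered once the other is known. The answer depends on one algebraic parameter, the degree of the law. The exact theorem of [1] holds for affine laws and for no others. A constant-factor version holds exactly for the laws of finite degree. Beyond these, the cut-set bound can be as loose as is possible for a multiple-access channel. To our knowledge, this classification is new.

The algebraic notions are not new. Finite degree is known in universal algebra as supernilpotence [8], and the equivalence of degree one with affineness is classical [9]. Our upper bound adapts the derivative identity behind the self-correction of Reed–Muller codes [12]. Directional derivatives were used to estimate the entropy of quadratic maps in [13]. Our lower bounds borrow from [6] the idea of a channel that erases all inputs outside a sparse set. Polynomials that act as conjunctions also appear in the study of equations over finite algebras [14].

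## II. Review of the model and of interference laws

### A. Laws and their degree

A *law* is a finite alphabet $A$, with $|A|\ge2$, and a set of operations $A^n\to A$. One of them must be a binary operation $*$ whose table is a Latin square. The others may represent gains, shifts or nonlinearities. A *polynomial* is a function composed from the operations, variables and constants. A *polynomial map* is a tuple of polynomials. The law is *affine* if $A$ has an abelian group structure in which every operation is a homomorphism plus a constant.

The map $x\mapsto x*y$ is a permutation, and its inverse is its $(|A|!-1)$-th iterate. Hence the right division $x/y$ is a polynomial, and likewise the left division $y\backslash x$. Fix $a\in A$ and put
$$x+y=(x/a)*(a\backslash y),\qquad 0=a*a .$$
Then $+$ is a polynomial Latin square with two-sided identity $0$. It need not be associative or commutative. Sums are bracketed from the left and act coordinatewise on vectors. If $*$ is a group operation, we take $a$ to be the identity, so that $+$ is $*$.

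Both divisions of $+$ are also polynomials. We write $x-y$ for the solution $z$ of $z+y=x$. Subtraction is a Latin square, with $x-x=0$ and $x-0=x$.

A polynomial is *absorbing* if it equals $0$ whenever one of its arguments is $0$. The *degree* $k$ of the law is the largest number of arguments of a nonzero absorbing polynomial, and $k=\infty$ if there is no largest. The identity map shows that $k\ge1$.

### B. Networks

A network over a law is a directed acyclic graph on sensors $1,\dots,N$ and a destination $d$, which does not transmit. Sensor $i$ sends $X_i\in A^q$. Node $j$ receives $Y_j\in A^q$, a polynomial map of the signals sent by its in-neighbors. The integer $q$ is arbitrary, and we omit unused symbols when describing examples.

As in [1], the sensors have independent uniform messages and strictly causal encoders, and $d$ must decode all messages with vanishing average error probability. Let $\mathcal C$ be the capacity region. The model of [1] is the case $(A,*)=(\mathbb F_2,+)$. Logarithms are binary.

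For $S\subseteq\{1,\dots,N\}$, write $R(S)=\sum_{i\in S}R_i$, and let $S^c$ include $d$. The *cut-set region* $\overline{\mathcal C}$ consists of the nonnegative rate vectors for which some joint input distribution satisfies
$$R(S)\le H(Y_{S^c}\mid X_{S^c})\quad\text{for all }S. \tag{1}$$
We use three known facts.

- The cut-set bound states that $\mathcal C\subseteq\overline{\mathcal C}$ [7].
- If the inputs $X_i$ are independent and (1) is strict for all nonempty $S$, then the rate vector is achievable [4].
- In a *single-hop* network, where all edges end at $d$, the sum capacity is the maximum of $H(Y_d)$ over independent inputs [7].

Let $h(S)$ be the right side of (1) for independent uniform inputs. In the model of [1], it is the rank of the transfer matrix of the cut. The second fact gives
$$\mathcal C_u:=\{R\ge0: R(S)\le h(S)\text{ for all }S\}\subseteq\mathcal C . \tag{2}$$
To handle cuts of value zero, take a maximal $S_0$ with $h(S_0)=0$. Its nodes have rate zero in $\mathcal C_u$ and do not affect the other nodes. After deleting them, each nonempty cut $S$ has value $h(S_0\cup S)>0$, and (2) follows by taking the closure.

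The *ratio* of a network is $\inf\{\gamma\ge1:\overline{\mathcal C}\subseteq\gamma\,\mathcal C\}$. For a given law, let $\Gamma(N)$ be its supremum over networks with $N$ sensors, and $\Gamma_1(N)$ its supremum over the single-hop ones. Both are nondecreasing in $N$, since idle sensors can be added. For every law,
$$\Gamma_1(N)\le N. \tag{3}$$
Indeed, the cut $\{i\}$ shows that sensor $i$ can achieve $R_i$ alone when the other inputs are suitably fixed. Time-sharing then achieves $R/N$.

## III. Main result

**Theorem 1.** *Consider a finite cancellative law of degree $k$, and let $N\ge2$.*

1. *The law is affine if and only if $k=1$. In this case $\mathcal C=\overline{\mathcal C}=\mathcal C_u$ for every network.*
2. *If $2\le k<\infty$, then $1<\Gamma_1(2)\le\Gamma(N)\le 2^k-1$. The upper bound is achieved with independent uniform inputs, in the sense that $\overline{\mathcal C}\subseteq(2^k-1)\,\mathcal C_u$.*
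3. *If $k=\infty$, then $\Gamma(N)\ge\Gamma_1(N)=N$.*

A group has no nonzero absorbing polynomial with more than $k$ arguments if and only if it is nilpotent of class at most $k$ [10], [11]. This gives the following special case.

**Corollary 1.** *Over a finite group, the cut-set bound is tight for all networks if and only if the group is abelian. It is tight within a factor independent of the network if and only if the group is nilpotent.*

We prove Theorem 1 in three steps.

### A. Laws of finite degree

For $x,u_1,\dots,u_k\in A^n$ and $\omega\in\{0,1\}^k$, put
$$x^\omega=x+\omega_1u_1+\dots+\omega_ku_k,$$
where $1u=u$ and $0u$ is the zero vector.

**Lemma 1.** *Let $P$ be a polynomial map over a law of finite degree $k$. Then $P(x)$ is a function of $u=(u_1,\dots,u_k)$ and the $2^k-1$ values $P(x^\omega)$ with $\omega\ne0$.*

*Proof.* Suppose that a polynomial in $k+1$ blocks of variables vanishes whenever one block is zero. We claim that it vanishes identically. Otherwise, among the points where it is nonzero, choose one with the fewest nonzero coordinates. There are at least $k+1$ such coordinates. Setting all other variables to $0$ leaves a nonzero absorbing polynomial with more than $k$ arguments, a contradiction.

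It suffices to treat one component of $P$. Define $\Delta_jF=F-F|_{u_j=0}$ and
$$G(x,u)=\Delta_k\cdots\Delta_1\,P(x+u_1+\dots+u_k).$$
The polynomial $\Delta_jF$ vanishes when $u_j=0$, and the later differences preserve this property. Thus $G(x,u)-G(0,u)$ vanishes whenever one of the blocks $x,u_1,\dots,u_k$ is zero. By the claim,
$$G(x,u)=G(0,u). \tag{4}$$
The left side is built by subtractions from the values $P(x^\omega)$, each occurring once. Since subtraction is a Latin square, (4) has a unique solution for $P(x)$ in terms of the other values and $G(0,u)$. ∎

Fix a cut $S$, and let $P$ map the vector of all inputs to $Y_{S^c}$. Let $X$ have any distribution. Let $U=(U_1,\dots,U_k)$ be uniform and independent of $X$.

For $\omega\ne0$, the vector $X^\omega$ is uniform, because the last $U_j$ added is uniform and independent of the preceding sum. Also, $X^\omega_{S^c}$ is a function of $(X_{S^c},U)$. Lemma 1 gives
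$$
\begin{aligned}
H(P(X)\mid X_{S^c})&=H(P(X)\mid X_{S^c},U)\\
&\le\sum_{\omega\ne0}H(P(X^\omega)\mid X_{S^c},U)\\
&\le\sum_{\omega\ne0}H(P(X^\omega)\mid X^\omega_{S^c})=(2^k-1)\,h(S).
\end{aligned}
$$
Hence $\overline{\mathcal C}\subseteq(2^k-1)\,\mathcal C_u$. With (2), this proves the upper bound in part 2 and the equality of the regions when $k=1$.

We include the short proof that $k=1$ means affine. For $k=1$, equation (4) reads
$$P(x+u)-P(x)=P(u)-P(0). \tag{5}$$
Taking $P$ to be addition gives $(a+c)+(b+e)=(c+e)+(a+b)$ for all $a,b,c,e$. The choice $b=c=0$ gives commutativity, and $e=0$ then gives associativity. Thus $(A,+)$ is an abelian group, and (5) says that every polynomial is affine.

Conversely, an affine function of two or more arguments that is constant whenever any one argument takes a fixed value is constant everywhere. So an affine law has $k=1$. This proves part 1.

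### B. Every non-affine law has a gap

Let $k\ge2$. By fixing arguments, we obtain a nonzero absorbing polynomial $g$ with two arguments. Put $w(z)=|g(z,A)|$. Then $w(0)=1$. Since $g(z,0)=0$ for all $z$ and $g$ is nonzero, $w(z)\ge2$ for some $z$.

Sensor 1 sends $(a,s)$, sensor 2 sends $(b,c,s')$, and the destination receives
$$Y=\bigl(a,\ b,\ g(a+b,c),\ s+s'\bigr). \tag{6}$$
The triple $Y'$ of the first three symbols has $K=\sum_{a,b}w(a+b)$ possible values.

If $Y'$ is uniform on these values, then $(a,b)$ has distribution $w(a+b)/K$. Its marginals are uniform, because $+$ is a Latin square, but the distribution itself is not. So $a$ and $b$ are dependent. By compactness, the maximum of $H(Y')$ over independent inputs is less than $\log K$. The sum capacity is therefore less than $\log K+\log|A|$.

For the cut-set bound, choose $(a,b,c)$ so that $Y'$ is uniform. Take $s,s'$ uniform and independent of each other and of $(a,b,c)$. Then
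$$
\begin{aligned}
H(Y)&=\log K+\log|A|,\\
H(Y\mid X_2)&\ge\log|A|,\\
H(Y\mid X_1)&=H(Y'\mid a)+\log|A|=\log K .
\end{aligned}
$$
Thus $(\log|A|,\log K)\in\overline{\mathcal C}$, and $\Gamma_1(2)>1$. This completes part 2.

### C. Laws of infinite degree

We first describe a single-hop *checksum network*, which is used again in Section V. It is designed to reveal the sensors' data when they satisfy a joint parity check. Independent sensors cannot satisfy this check while sending much information. A shared adder keeps the cut-set bound from detecting the difficulty.

Fix a map $\beta:A\to\mathbb F_2\cup\{?\}$ and symbols $e_0,e_1$ with $\beta(e_b)=b$. Let $m\ge1$ and $\ell=\lceil m/\log|A|\rceil$. Sensor $i$ sends $(v_i,s_i)\in A^m\times A^\ell$. For a polynomial map $P$ of $v=(v_1,\dots,v_N)$, the destination receives
$$Y=\bigl(P(v),\ s_1+\dots+s_N\bigr).$$
Let $a_i=\beta(v_i)$, taken coordinatewise, and let
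$$\mathcal E=\{a\in(\mathbb F_2^m)^N: a_1\oplus\dots\oplus a_N=0\}.$$
Put $Z=a$ if $a\in\mathcal E$, and $Z=\perp$ otherwise. For $a\in\mathcal E$, let $v(a)$ be obtained by replacing each bit $b$ of $a$ with $e_b$.

**Lemma 2.** *If $a\mapsto P(v(a))$ is injective on $\mathcal E$, then $(m,\dots,m)\in\overline{\mathcal C}$. For any $P$, the sum capacity is at most*
$$m+N+1+\log|A|+\max H(P(v)\mid Z), \tag{7}$$
*where the maximum is over independent inputs.*

*Proof.* Take $a$ uniform on $\mathcal E$ and $v=v(a)$, with independent uniform $s_1,\dots,s_N$. For nonempty $S$, the data $a_S$ have conditional entropy $(|S|-1)m$ given the other inputs, and $P(v)$ reveals them. The adder independently contributes $\ell\log|A|\ge m$. So the cut has value at least $|S|m$.

Now let the inputs be independent, and let $p_i$ be the distribution of $a_i$. Since $t\log(1/t)\le1$ on $[0,1]$,
$$H(Z)\le1+\sum_{i=1}^N\mathbb E\left[\mathbf 1\{a\in\mathcal E\}\log\frac1{p_i(a_i)}\right].$$
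Given the other sensors' data, at most one value of $a_i$ puts $a$ in $\mathcal E$. Each expectation is therefore at most $1$, and $H(Z)\le N+1$. Finally,
$$H(Y)\le\ell\log|A|+H(Z)+H(P(v)\mid Z),$$
and $\ell\log|A|\le m+\log|A|$. ∎

It remains to build $P$ from the law. The sensors may send any symbols, so $P$ must be controlled on all inputs, not only on those of the form $v(a)$. The next lemma provides this control.

**Lemma 3.** *Let $k=\infty$. There is a proper subset $I\subset A$ containing $0$ such that:*

- *$I$ is closed under both divisions of $+$;*
- *for every $L$, some polynomial $f:A^L\to A$ is nonzero at the origin and vanishes outside $I^L$.*

*Proof.* Let $n=2|A|$. Call $D\subseteq A^n$ *admissible* if, for every $L\ge1$, some nonzero polynomial on $(A^n)^L$ vanishes outside $D^L$. Since $k=\infty$, the set $(A\setminus\{0\})^n$ is admissible. Call an admissible set *smallest* if it has minimum cardinality. If $D$ is smallest, so is every translate $D-x$, by substituting $u+x$ for each block $u$.

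*Step 1: if $D$ is smallest and $x\in D$, the polynomial can be chosen nonzero at $(x,\dots,x)$.*

The set $D\setminus\{x\}$ fails the definition for some $L_0$. By fixing blocks, it also fails for every larger number of blocks. Take a nonzero $F$ with $L+L_0$ blocks that vanishes outside $D^{L+L_0}$. Among the points where $F\ne0$, choose one with the most blocks equal to $x$.

Fixing those blocks leaves a nonzero polynomial that vanishes unless every remaining block lies in $D\setminus\{x\}$. So fewer than $L_0$ blocks remain, and more than $L$ blocks equal $x$. Keep $L$ of the latter as variables, and fix all other blocks at their values in the chosen point.

*Step 2: if $D$ is smallest and $0\in D$, then $g(D)\subseteq D$ for every polynomial map $g:A^n\to A^n$ with $g(0)=0$.*

By Step 1, take $F$ with $2L$ blocks that vanishes outside $D^{2L}$ and is nonzero at the origin. The polynomial $F(x_1,g(x_1),\dots,x_L,g(x_L))$ shows that $D\cap g^{-1}(D)$ is admissible. By minimality, this set equals $D$.

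*Step 3: a smallest set containing $0$ has the form $I^n$.*

Let $D$ be such a set; one exists by translation. By Step 2, it is closed under permuting, copying and zeroing coordinates. Write $\operatorname{val}(x)$ for the set of coordinates of $x$ together with $0$. Let $I$ be a largest set among the $\operatorname{val}(x)$, $x\in D$. Then $I^n\subseteq D$. In particular, $D$ contains a vector $x$ whose first half lists $I$ and whose second half is zero.

Take any $y\in D$. Without changing $\operatorname{val}(y)$, we may assume that its first half is zero. The smallest set $D-x$ contains $0$ and $y-x$. Zeroing the first half of $y-x$ gives $y$, so Step 2 yields $y\in D-x$. Hence $y+x\in D$. Since $\operatorname{val}(y+x)=I\cup\operatorname{val}(y)$, maximality gives $\operatorname{val}(y)\subseteq I$. Thus $D=I^n$.

Since $|D|\le(|A|-1)^n$, the set $I$ is proper. Both divisions map $(0,0)$ to $0$, so Step 2 shows that $I$ is closed under them. Step 1 supplies $f$, after setting unused variables to $0$. ∎

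Put $e_0=0$ and choose $e_1\notin I$. No $x$ satisfies both $x\in I$ and $x-e_1\in I$, since solving $(x-e_1)+e_1=x$ for $e_1$ would give $e_1\in I$. We can therefore define $\beta(x)=b$ if $x-e_b\in I$, and $\beta(x)={?}$ if neither condition holds.

Take $f$ from Lemma 3 with $L=mN$, and let
$$P(v)=\bigl(f(v-v(c))\bigr)_{c\in\mathcal E}.$$
Component $c$ vanishes unless $Z=c$, and it is nonzero at $v=v(c)$. Hence the injectivity condition of Lemma 2 holds. Also $H(P(v)\mid Z)\le\log|A|$ for every input distribution. It follows that
$$\Gamma_1(N)\ge\frac{Nm}{m+N+1+2\log|A|}.$$
Letting $m\to\infty$ and using (3) proves part 3, and with it Theorem 1. ∎

## IV. Specific examples

**Non-commutative superposition.** Over any non-abelian finite group, a gap already occurs when each received symbol is a product of distinct transmitted symbols. Replace (6) by
$$Y=(a,\ b,\ abcss',\ cabss').$$
The last two symbols are equivalent to the commutator $(ab)c(ab)^{-1}c^{-1}$ and the symbol $cabss'$. The latter is a bijective function of each of $s$ and $s'$. The calculation of Section III-B therefore applies unchanged, with $g$ the commutator.

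For the quaternion group, $w=1$ on the two central elements and $w=2$ on the other six. So $K=112$, and the cut-set sum rate is $\log896\approx9.807$ bits.

The sum capacity is exactly $9.75$ bits. To see this, let $p,p'$ be the distributions of $a,b$ modulo the center, and let $u$ be uniform on the four classes. Pinsker's inequality gives $H(a)\le3-\frac12\|p-u\|_2^2$, and similarly for $b$. For independent inputs, $ab$ is non-central with probability $\frac34-\langle p-u,p'-u\rangle$. Hence
$$H(Y)\le H(a)+H(b)+\tfrac34-\langle p-u,p'-u\rangle+3\le9.75,$$
with equality for uniform inputs. By Theorem 1, no network over this group has ratio above $3$.

**Keeping the carries.** The model of [1], [2] combines down-shifts with addition without carries. Consider instead $A=\mathbb Z_{2^b}$, $b\ge2$, with addition modulo $2^b$ and the down-shift $x\mapsto\lfloor x/2\rfloor$.

The last bit $x-2\lfloor x/2\rfloor$ is a polynomial, and $\lfloor(u+v)/2\rfloor=uv$ for bits $u,v$. So the product of the last bits of any number of symbols is a nonzero absorbing polynomial. Thus $k=\infty$. When shifts and additions may be nested, restoring the carries changes $\Gamma_1(N)$ from $1$ to $N$.

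**The diamond network.** One might hope that the independent-input region of [2], [4] replaces the cut-set region for non-affine laws. This also fails for each of them.

Use the two sensors of (6) as relays, and add a source whose signal both receive unchanged. The source names an output, and the relays send a preimage of it. The capacity from the source is $\log(K|A|)$, while independent inputs give a strictly smaller value on the cut around $d$.

If $k=\infty$, use instead the network of Section III-C with $N=2$ and no adder. The capacity is then at least $m$, while the independent-input rate is at most $3+\log|A|$.

## V. Growth of the ratio with the degree

We now show that the constant $2^k-1$ in Theorem 1 cannot be improved by a factor of two.

**Theorem 2.** *Let $r\ge2$. Suppose that a law admits an onto map $\beta:A\to\mathbb F_2$ and a symbol $z\ne0$ with $z+z=0$, such that*
$$\mu(x_1,\dots,x_r)=\begin{cases}z,&\beta(x_1)=\dots=\beta(x_r)=1,\\0,&\text{otherwise}\end{cases}$$
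*is a polynomial. Then*
$$\Gamma_1(N)\ge\bigl(2^{1-r}+N^{-1/2}+2/N\bigr)^{-1}. \tag{8}$$
*In particular, for every $k\ge2$ there is a law of degree $k$ on four letters with*
$$2^{k-1}\le\lim_{N\to\infty}\Gamma_1(N)\le\lim_{N\to\infty}\Gamma(N)\le2^k-1 .$$

*Proof.* The set $\{0,z\}$ is a copy of $\mathbb F_2$ under $+$. By summing copies of $\mu$, with some arguments constant, we can realize any $\mathbb F_2$-polynomial of degree at most $r$ in the bits $\beta(x_j)$.

Put $\eta=2^{1-r}+N^{-1/2}$. Choose $Nm$ independent uniform linear maps $L_j:\mathbb F_2^m\to\mathbb F_2^{r-1}$. For fixed $\sigma\ne0$, the events $L_j\sigma=0$ are independent, each with probability $2^{1-r}$. By Hoeffding's inequality, more than $\eta Nm$ of them occur with probability at most $e^{-2m}$. Since $2^me^{-2m}<1$, we can fix the maps so that
$$|\{j:L_j\sigma=0\}|\le\eta Nm\quad\text{for all }\sigma\ne0. \tag{9}$$

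In the checksum network, let $\sigma=a_1\oplus\dots\oplus a_N$, and let $b_1,\dots,b_{Nm}$ be the bits of $a$. Let the $j$-th component of $P$ be
$$b_j\,\mathbf 1\{L_j\sigma=0\}=b_j\prod_{t=1}^{r-1}\bigl(1\oplus(L_j\sigma)_t\bigr).$$
This has degree at most $r$, so it can be realized.

When $\sigma=0$, the output reveals $a$. Lemma 2 therefore gives $(m,\dots,m)\in\overline{\mathcal C}$.

When $\sigma=0$, the variable $Z$ determines $P(v)$. When $\sigma\ne0$, (9) leaves at most $\eta Nm$ bits of $P(v)$ that can be nonzero, in positions determined by $\sigma$. Thus
$$H(P(v)\mid Z)\le H(\sigma)+H(P(v)\mid\sigma,Z)\le m+\eta Nm.$$
By (7), the sum capacity is at most $(2+\eta N)m+N+1+\log|A|$. Letting $m\to\infty$ proves (8).

For the last statement, take $A=\mathbb F_2^2$ with addition and the operation
$$\mu\bigl((a_1,b_1),\dots,(a_k,b_k)\bigr)=(0,\ a_1\cdots a_k).$$
The hypothesis holds with $r=k$, $\beta(a,b)=a$ and $z=(0,1)$.

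By induction on expressions, the first component of every polynomial is affine in the input bits, and the second has degree at most $k$. In the multilinear expansion of an absorbing function, every monomial must involve a bit of every argument. So a nonzero absorbing polynomial has at most $k$ arguments. Since $\mu$ is absorbing, the law has degree exactly $k$. Now apply (8) and Theorem 1. ∎

Exponential growth also occurs among groups. For $k\ge3$, the dihedral group of order $2^{k+1}$ has nilpotency class $k$. Let $\rho$ generate its rotations. The iterated commutator $[\rho,x_1,\dots,x_{k-1}]$ equals $\rho^{2^{k-1}}$ if all the $x_j$ are reflections, and the identity otherwise. By Theorems 1 and 2, the limiting ratio for this group lies between $2^{k-2}$ and $2^k-1$.

## VI. Conclusions

Among finite cancellative laws, the capacity theorem of [1] extends exactly to the affine laws, and up to a constant factor exactly to the laws of finite degree. For every other law, there are multiple-access channels whose cut-set sum rate exceeds the sum capacity by a factor arbitrarily close to the number of sensors.

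Three questions remain open. The worst ratio among laws of degree $k$ is determined only up to the interval $[2^{k-1},2^k-1]$. Our large-ratio examples use expressions whose length grows with the network, and we have not determined the ratios under a bound on that length. Finally, the proofs use cancellation, so they do not cover laws generated by a non-cancellative superposition such as the maximum.
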